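# From Weak to True Poincaré Inequalities: Main Clusters and Metastable States of Reversible Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain may mix rapidly from warm or typical initializations and slowly from worst-case ones. The usual explanation is that its stationary measure consists of a well-connected main cluster and some traps of small total mass. We show that for reversible chains such a main cluster always exists.

Suppose $\pi$ satisfies a weak Poincaré inequality with constant $\lambda$ and error $\varepsilon\,\mathrm{osc}(f)^2$, where $\varepsilon\le 10^{-4}$. The dynamics may be any finite reversible chain, or Langevin diffusion. We construct a set of mass at least $1-100\varepsilon$ on which $\pi$ satisfies a true Poincaré inequality with constant $\lambda/200$. Both parameters are optimal up to constant factors. This answers a question of Huang, Mohanty, Rajaraman and Wu. It also gives a main cluster with a dimension-free spectral gap for spherical spin glasses below the stochastic localization threshold.

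For finite reversible chains in continuous time we prove three further results. First, a chain that mixes to error $o(1)$ from typical states by time $t$ mixes from every state by time $(1+o(1))t$, after a set of mass $o(1)$ is deleted. Second, every chain has a random partition, independent of the initialization, into clusters of mixing time at most $T$. After a burn-in, the chain typically stays in its cluster for time $\Omega(T/\log^2(1/\pi_{\min}))$. Third, a data-based initialization can succeed only if the target is close to a mixture of few measures satisfying Poincaré inequalities.

## 1 Introduction

To sample from a distribution $\pi$, one often runs a Markov chain that is reversible with respect to $\pi$. The standard certificate of convergence is a Poincaré inequality $\mathrm{Var}_\pi[f]\le \mathcal E(f)/\lambda$, where $\mathcal E$ is the Dirichlet form of the chain. This certificate is fragile. A single trap destroys it, even if the trap has exponentially small mass and is never visited.

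**Weak Poincaré inequalities.** We say that $\pi$ satisfies a *$(\lambda,\varepsilon)$-weak Poincaré inequality* if for all $f$,
$$
\mathrm{Var}_\pi[f]\le \frac1\lambda\,\mathcal E(f)+\varepsilon\,\mathrm{osc}(f)^2,\qquad \mathrm{osc}(f)=\sup f-\inf f. \tag{1}
$$
Such an inequality tolerates small traps and implies mixing from warm starts [RW01]. Huang, Mohanty, Rajaraman and Wu [HMRW24] used weak Poincaré inequalities to analyze simulated annealing for spherical spin glasses, at temperatures where worst-case mixing is exponentially slow.

**The main cluster.** The physical picture behind their result is stronger than (1). It says that one cluster carries almost all of the mass and satisfies a true Poincaré inequality on its own. They left this picture open. They also asked whether every distribution satisfying a weak Poincaré inequality is close in total variation to one satisfying a true Poincaré inequality [HMRW24, Section 1.5].

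The difficulty is that deleting a trap also deletes the paths through it, which may create new traps. Conductance arguments control this cascade, but they pass through Cheeger's inequality. For chains with total jump rate at most one, they give a gap of order $\lambda^2$. We show that no such loss is needed.

### 1.1 Main clusters

For a set $S$, write $\pi_S=\pi(\cdot\mid S)$. The *restricted chain* on $S$ suppresses all moves that leave $S$, and $\mathrm{gap}(S)$ denotes its Poincaré constant. For Glauber dynamics on the hypercube, the restricted chain is the Glauber dynamics of $\pi_S$. For Langevin diffusion, $\mathrm{gap}(S)$ is the Poincaré constant of $\pi_S$.

**Theorem 1.1.** *Let $\pi$ be the stationary measure of a finite reversible chain, or any Borel probability measure on $\mathbb R^N$ or a sphere with $\mathcal E(f)=\int|\nabla f|^2d\pi$. Suppose (1) holds with $0<\varepsilon\le10^{-4}$. Then there is a set $S$ with*
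$$
\pi(S)\ge 1-100\varepsilon,\qquad \mathrm{gap}(S)\ge \lambda/200 .
$$
*Conversely, if $\pi(S)\ge1-\varepsilon$ and $\mathrm{gap}(S)\ge\lambda$, then (1) holds.*

For Langevin diffusion, [HMRW24] allow a second error term:
$$
\mathrm{Var}_\pi[f]\le \frac1\lambda\,\mathcal E(f)+\varepsilon\big(\mathrm{osc}(f)^2+\|\nabla f\|_\infty^2\big). \tag{2}
$$
Theorem 5.1 answers their question in this form too. The loss is dimension-free under a curvature bound, and polynomial for arbitrary measures on $\mathbb R^N$.

**Corollary 1.2.** *Let $\mu$ be the Gibbs measure of a spherical mixed $p$-spin model with mixture function $\xi(q)=\sum_{p=2}^{p_*}\gamma_p^2q^p$. Suppose $\xi''(q)<(1-q)^{-2}$ on $[0,1)$. There is $c=c(\xi)>0$ such that for large $N$, with probability at least $1-e^{-cN^{1/5}}$, some set $S$ has $\mu(S)\ge1-e^{-cN^{1/5}}$ and $\mathrm{gap}(S)\ge c$.*

The remaining results concern finite reversible chains in continuous time. The first shows that a main cluster is necessary for mixing from warm starts, which is the step that simulated annealing repeats.

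**Corollary 1.3.** *Suppose that at time $t$ the chain is within total variation distance $\delta\le10^{-6}$ of $\pi$, from every initial law $\nu\le2\pi$. Then some set $S$ has $\pi(S)\ge1-1500\delta$ and $\mathrm{gap}(S)\ge 1/(200t)$.*

### 1.2 From typical to worst-case initializations

A spectral gap determines the mixing time only up to a factor $\log(1/\pi_{\min})$, which for a spin system is of order $N$. Our second theorem compares mixing times directly and keeps the leading constant. Let
$$
\bar d(t)=\sum_x\pi(x)\,d_{\rm TV}\big(P_t(x,\cdot),\pi\big)
$$
be the distance to equilibrium from a typical state.

**Theorem 1.4.** *There are universal constants $\varepsilon_0,C>0$ with the following property. Suppose $\bar d(t)\le\varepsilon\le\varepsilon_0$, and put $\ell=\log(1/\varepsilon)$. Then there is a set $S$ with $\pi(S)\ge1-\varepsilon^{1/3}$ whose restricted chain satisfies*
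$$
\max_{x\in S}\,d_{\rm TV}\big(P^S_{t'}(x,\cdot),\pi_S\big)\le\frac4\ell,\qquad t'=\Big(1+\frac{C\log\ell}{\ell}\Big)t .
$$
*Moreover, the stationary chain stays in $S$ throughout $[0,t]$ with probability at least $1-\varepsilon^{1/3}$.*

In particular, cutoff from typical states implies worst-case cutoff at the same time, on a set of mass $1-o(1)$ (Corollary 6.2).

### 1.3 Metastable states beyond the main cluster

At low temperature there may be no main cluster. The chain may then spend its time in regions of negligible mass that depend on where it started. The next theorem makes no mixing assumption and covers all initializations at once.

For a partition $\mathcal P$ of the state space, let $\mathrm{esc}_t(\nu,\mathcal P)$ be the probability that the chain started from $\nu$ visits more than one part during $[0,t]$.

**Theorem 1.5.** *Let $L=\log(1/\pi_{\min})$ and $0<t\le T$. There is a random partition $\mathcal P$ in which the restricted chain on every part has worst-case mixing time at most $T$, and for which the following holds.*

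*Start the chain from any initialization. Let $\nu$ be its law at a uniformly random time in $[0,T']$, where $T'\ge T$. Then*
$$
\mathbb E_{\mathcal P}\,\mathrm{esc}_t(\nu,\mathcal P)\le CL\sqrt{t/T},
$$
*and for every realization of $\mathcal P$,*
$$
d_{\rm TV}\Big(\nu,\ \sum_{S\in\mathcal P}\nu(S)\,\pi_S\Big)\le\sqrt{LT/T'} .
$$

Thus, for $T'\gg LT$, the initialization affects $\nu$ only through the weights it gives to a fixed family of conditioned measures. The parts carrying these weights are mostly long-lived. The guaranteed lifetime is of order $T/L^2$. No separation between lifetime and internal mixing time is claimed, and none holds in general. On a long cycle with unit rates, parts have $O(\sqrt T)$ vertices, so the escape probability is $\Omega(\sqrt{t/T})$ for $1\le t\le T$.

**Data-based initializations.** A mixture of few measures satisfying Poincaré inequalities can be sampled by starting the chain from a small set of samples [HMRW24, KLV24]. Theorem 8.1 is a converse. If $m$ samples and time $t$ give error $\varepsilon$, then $\pi$ is $3\varepsilon$-close to a mixture of at most $m/\varepsilon$ measures, each with gap $\Omega(\varepsilon^2/(t\log^2(2m/\varepsilon)))$.

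### 1.4 Related work

**Weak Poincaré inequalities.** Their connection with convergence of semigroups is due to Röckner and Wang [RW01]. Recent work uses them to study annealing [HJL+26] and the Sherrington–Kirkpatrick model [DLSS26, HLY26]. The closest analytic result we know derives converse weighted Poincaré inequalities from weak ones [CCG26]. There the variance is reweighted while the Dirichlet form keeps the original measure. Theorem 1.1 restricts both sides to the same set.

**Pruning and decompositions.** Repeatedly removing sparse cuts is the basis of expander decomposition and pruning [KVV04, SW19]; see also [OT14]. Chakraborti, Kim, Kim, Kim and Liu [CKK+22] show that a regular graph with many well-mixing vertices is close to an expander. These results control conductance, so the relaxation times they give lose a square. Our proof of Theorem 1.5 keeps the recursive scheme of [KVV04] and changes the cost of a cut.

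**Typical starts and metastability.** Random walk on the giant component of a random graph is a standard example in which typical and worst-case mixing times differ [BLPS18]. Basu, Hermon and Peres [BHP17] combine hitting times with a maximal inequality to characterize cutoff, and Section 6 uses related tools. Defining metastable states through a time scale is an old idea in physics [BK01]. The fact that time-averaged laws are locally stationary comes from [BCE+22, LMR+24].

### 1.5 Open problems

Our results are structural. They do not decide whether Langevin diffusion from a *uniform* initialization reaches the main cluster of a spin glass. They also give no efficient membership test for the clusters.

**Problem 1.6.** Can the factor $L$ in the escape bound of Theorem 1.5 be replaced by $\sqrt L$?

### 1.6 Organization

Section 2 gives an overview and Section 3 collects preliminaries. Section 4 proves Theorem 1.1, and Section 5 treats Langevin diffusion and spin glasses. Sections 6 and 7 prove Theorems 1.4 and 1.5. Section 8 treats data-based initializations.

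## 2 Technical overview

**Accumulating slow functions.** Suppose the current set has a function of small Rayleigh quotient. Rounding it to a cut would lose a square. Instead, we append a small multiple of it as a new coordinate of a vector-valued map $F$. We delete a point only when $|F|$ reaches $1$ there.

The energy of each coordinate is controlled only on the set that was present when it was added. This is enough to bound the full energy of two cutoffs of $F$, both constant outside the unit ball. Applying (1) to these cutoffs shows that $\mathbb E|F|^2$, counted until deletion, never exceeds $O(\varepsilon)$. Hence only $O(\varepsilon)$ mass is deleted.

**Deleting by exit time.** Let $B$ be the set of bad starting points. We delete those points from which leaving $B$ takes longest. This suppresses only moves that increase the exit time, so every remaining point still leaves $B$ quickly.

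The deletion may create new bad points, namely those likely to run into the deleted set. The gap from Theorem 1.1 shows that their mass is at most half that of $B$. The cascade therefore converges.

**Counting paths instead of edges.** For Theorem 1.5, the cost of a cut is the probability that a trajectory of length $t$ meets both sides. A diffusive trajectory may cross a boundary many times, and this cost counts it once. A maximal inequality rounds a function of Rayleigh quotient $\Lambda\le1/t$ to a cut of relative cost $O(\sqrt{\Lambda t})$. This is small for all $t\ll1/\Lambda$. The minimax theorem then removes the dependence on the initialization.

## 3 Preliminaries

Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between lines. We work in two settings.

* **Chains.** The space $\Omega$ is finite with at least two points, and $\pi>0$. The jump rates satisfy $\pi(x)q(x,y)=\pi(y)q(y,x)$. The generator is $\mathcal L$, and $P_t=e^{t\mathcal L}$. Every function is a test function, and
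$$\mathcal E_S(f)=\tfrac12\sum_{x,y\in S}\pi(x)q(x,y)\,(f(x)-f(y))^2 .$$
* **Langevin forms.** The space $\Omega$ is $\mathbb R^N$ or a sphere, and $\mathcal E_S(f)=\int_S|\nabla f|^2d\pi$. The test functions are the bounded $C^1$ functions with $\mathcal E_\Omega(f)<\infty$.

In both settings $\mathcal E=\mathcal E_\Omega$. We let $\mathrm{gap}(S)$ be the largest $\kappa\in[0,\infty]$ such that
$$
\kappa\int_S(f-\pi_Sf)^2\,d\pi\le\mathcal E_S(f)
$$
for all test functions. For vector-valued maps, variances and energies are summed over coordinates. Norms $\|\cdot\|$ are in $L^2(\pi)$. The mixing time is the first time at which the total variation distance to equilibrium is at most $1/4$ from every state.

A chain and its restriction to $S$ can be coupled to agree until the former leaves $S$. We use this coupling repeatedly.

The following is the forward–backward martingale bound of Lyons and Zheng [LZ88].

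**Lemma 3.1.** *Let $X$ be the stationary chain, let $f:S\to\mathbb R$, and let $E_S$ be the event that $X_s\in S$ for all $s\le t$. On $E_S$, put $D=\sup_{s\le t}|f(X_s)-f(X_0)|$. Then*
$$
\mathbb E[\mathbf 1_{E_S}D^2]\le13\,t\,\mathcal E_S(f).
$$
*In particular, every $f:\Omega\to\mathbb R$ satisfies*
$$
\mathbb E\sup_{s\le t}f(X_s)^2\le2\|f\|^2+26\,t\,\mathcal E(f). \tag{3}
$$

*Proof.* By coupling with the restricted chain, it suffices to treat $S=\Omega$. The process $M_s=f(X_s)-f(X_0)-\int_0^s\mathcal Lf(X_r)\,dr$ is a martingale with $\mathbb EM_t^2=2t\,\mathcal E(f)$. Let $\widehat M$ be the same martingale for the reversed path. Away from the finitely many jump times,
$$
2\big(f(X_s)-f(X_0)\big)=M_s-\widehat M_t+\widehat M_{t-s}.
$$
Doob's inequality gives $2(\mathbb ED^2)^{1/2}\le(2+1+2)\sqrt{2t\,\mathcal E(f)}$. ∎

**Lemma 3.2.** *If a chain satisfies $\mathrm{Var}[P_tf]\le\varepsilon\,\mathrm{osc}(f)^2$ for all $f$, then it satisfies a $(\lambda,e^{2\lambda t}\varepsilon)$-weak Poincaré inequality for every $\lambda>0$.*

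*Proof.* Expand $f-\pi f$ in eigenfunctions of $-\mathcal L$. Eigenvalues at least $\lambda$ contribute at most $\mathcal E(f)/\lambda$ to the variance. The others contribute at most $e^{2\lambda t}\,\mathrm{Var}[P_tf]$. ∎

## 4 From weak to true Poincaré inequalities

We first extend (1) to vector-valued maps, using the standard random Fourier representation of the Gaussian kernel.

**Lemma 4.1.** *Assume (1). If the coordinates of $G:\Omega\to\mathbb R^k$ are test functions and $|G|\le1$, then*
$$
\mathrm{Var}[G]\le3\,\mathcal E(G)/\lambda+20\varepsilon .
$$

*Proof.* Let $f=\sin(\langle g,G\rangle+\theta)$, where $g$ is a standard Gaussian vector and $\theta$ is independent and uniform on $[0,2\pi]$. For $d=|G(x)-G(y)|\le2$,
$$
\mathbb E_{g,\theta}(f(x)-f(y))^2=1-e^{-d^2/2}\in[d^2/5,\ d^2/2].
$$
For Langevin forms we also have $\mathbb E_{g,\theta}|\nabla f|^2=\frac12\sum_i|\nabla G_i|^2$. In both settings, $\mathbb E\,\mathrm{Var}[f]\ge\mathrm{Var}[G]/5$ and $\mathbb E\,\mathcal E(f)\le\mathcal E(G)/2$. Apply (1) to $f$, use $\mathrm{osc}(f)\le2$, and average. ∎

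### 4.1 The pruning process

Put $\kappa=\lambda/200$. Call a test function $f$ *admissible for $S$* if
$$
\|f\|_\infty\le\sqrt\varepsilon,\qquad\int_Sf\,d\pi=0,\qquad\mathcal E_S(f)\le\kappa\int_Sf^2\,d\pi ,
$$
where $\|f\|_\infty$ is the supremum over $\Omega$. The zero function is always admissible.

Start from $S_0=\Omega$. At step $k$, choose $f_k$ admissible for $S_{k-1}$ such that $\int_{S_{k-1}}f_k^2\,d\pi$ is at least half its supremum over admissible functions. Define
$$
S_k=\{f_1^2+\dots+f_k^2<1\},\qquad m_k=\sum_{j\le k}\int_{S_{j-1}}f_j^2\,d\pi,\qquad W_k=\sum_{j\le k}\mathcal E_{S_{j-1}}(f_j).
$$
The sets $S_k$ decrease, $W_k\le\kappa m_k$, and $m_k\le m_{k-1}+\varepsilon$.

Fix $k$ and let $F=(f_1,\dots,f_k)$. With $w(z)=(1-|z|^2)_+^2$, define
$$
u=1-w(F),\qquad G=w(F)\,F .
$$
The maps $z\mapsto w(z)$ and $z\mapsto w(z)z$ are $C^1$ and $2$-Lipschitz. They vanish, with their derivatives, for $|z|\ge1$.

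**Lemma 4.2.** *We have $\mathcal E(u)\le4W_k$ and $\mathcal E(G)\le4W_k$.*

*Proof.* For Langevin forms, the gradients of $u$ and $G$ vanish outside $S_k$. On $S_k$ their squared norms are at most $4\sum_j|\nabla f_j|^2$. Since $S_k\subseteq S_{j-1}$ for all $j\le k$, the claim follows.

For chains, fix a pair $x,y$. Let $j\le k$ be the largest index with $x,y\in S_{j-1}$. Put $F^j=(f_1,\dots,f_j)$ and $d=|F^j(x)-F^j(y)|$. The pair contributes $\pi(x)q(x,y)d^2$ to $W_k$. It therefore suffices to show that $u$ and $G$ each differ by at most $2d$ between $x$ and $y$.

If $j=k$, this is the Lipschitz property. Otherwise one of the points, say $y$, lies outside $S_j$. Then $w(F^j(y))=w(F(y))=0$. As $w$ is nonincreasing in the norm,
$$
|G(x)|\le w(F(x))\le w(F^j(x))=w(F^j(x))-w(F^j(y))\le2d .
$$
Since $G(y)=0$ and $|u(x)-u(y)|=w(F(x))$, both bounds follow. ∎

**Lemma 4.3.** *For all $k$, we have $\pi(S_k^c)\le m_k\le100\varepsilon$.*

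*Proof.* Consider the stopped map $F^\circ=(f_j\mathbf 1_{S_{j-1}})_{j\le k}$. It has mean zero, so $\mathrm{Var}[F^\circ]=\mathbb E|F^\circ|^2=m_k$.

On $S_k$ we have $F^\circ=F$. Outside $S_k$ we have $1\le|F^\circ|^2\le1+\varepsilon$, $u=1$ and $G=0$. This gives $\pi(S_k^c)\le m_k$, as well as the pointwise bounds
$$
|F^\circ-G|^2\le2u^2,\qquad u\le2|F^\circ|^2 .
$$
In particular $\mathbb Eu\le2m_k$. Now apply Lemma 4.1 to $G$ and (1) to $u$, and use Lemma 4.2:
$$
\begin{aligned}
m_k&\le2\,\mathrm{Var}[G]+4\big(\mathrm{Var}[u]+(\mathbb Eu)^2\big)\\
&\le2\Big(\frac{12W_k}{\lambda}+20\varepsilon\Big)+4\Big(\frac{4W_k}{\lambda}+\varepsilon+4m_k^2\Big)\\
&\le\frac{m_k}{5}+44\varepsilon+16m_k^2 .
\end{aligned}
$$
We conclude by induction from $m_0=0$. If $m_{k-1}\le100\varepsilon$, then $m_k\le101\varepsilon$, so $16m_k\le1/5$. The last display then gives $\frac35m_k\le44\varepsilon$, and hence $m_k\le100\varepsilon$. ∎

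### 4.2 The main cluster

*Proof of Theorem 1.1.* Let $S=\bigcap_kS_k$. Lemma 4.3 gives $\pi(S)\ge1-100\varepsilon$.

Suppose some test function satisfies $\mathcal E_S(f)<\kappa\int_S(f-\pi_Sf)^2d\pi$. By dominated convergence, both sides are limits of the corresponding quantities for $S_k$. So for all large $k$, the function
$$
\frac{\sqrt\varepsilon}{\mathrm{osc}(f)}\,\big(f-\pi_{S_k}f\big)
$$
is admissible for $S_k$, and its squared integral over $S_k$ is bounded away from zero. Then $m_{k+1}-m_k$ is bounded away from zero, contradicting Lemma 4.3. Hence $\mathrm{gap}(S)\ge\kappa$.

For the converse, split the following integral over $S$ and $S^c$:
$$
\mathrm{Var}_\pi[f]\le\int(f-\pi_Sf)^2d\pi\le\mathcal E_S(f)/\lambda+\varepsilon\,\mathrm{osc}(f)^2 .\qquad∎
$$

**Lemma 4.4.** *For a chain, the set $S$ constructed above satisfies*
$$
\Pr_\pi[X_s\notin S\text{ for some }s\le t]\le(400+52\lambda t)\,\varepsilon .
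$$

*Proof.* Since $\Omega$ is finite, $S=S_k$ for some $k$. The corresponding function $u$ equals $1$ outside $S$. It satisfies $\|u\|^2\le\mathbb Eu\le200\varepsilon$ and $\mathcal E(u)\le4\kappa m_k\le2\lambda\varepsilon$. Apply (3). ∎

*Proof of Corollary 1.3.* Let $\mathrm{osc}(f)\le1$ and $h=P_tf-\pi f$. One of the sets $\{h>0\}$ and $\{h\le0\}$, call it $A$, has mass at least $1/2$. Then $\pi_A\le2\pi$, so $|\pi_Ah|\le\delta$. Since $h$ has mean zero and $|h|\le1$,
$$
\mathrm{Var}[P_tf]\le\mathbb E|h|=2\Big|\int_Ah\,d\pi\Big|\le2\delta .
$$
Lemma 3.2 gives a $(1/t,15\delta)$-weak Poincaré inequality. Apply Theorem 1.1. ∎

## 5 Langevin diffusion and spherical spin glasses

**Theorem 5.1.** *Suppose $\pi$ satisfies (2) with $\varepsilon>0$.*

*(a) Suppose $\pi$ has a smooth density proportional to $e^H$ on $\mathbb R^N$ or a sphere, with Riemannian Hessian $\nabla^2H\preceq K\cdot I$ for some $K\ge0$. If $\varepsilon'=\varepsilon(1+\lambda+K)\le10^{-4}$, then some set $S$ has $\pi(S)\ge1-100\varepsilon'$ and $\mathrm{gap}(S)\ge\lambda/400$.*

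*(b) Suppose $\pi$ is any probability measure on $\mathbb R^N$, and let $\delta>0$. If $\varepsilon'=\delta+2\varepsilon(1+\lambda N)\le10^{-4}$, then $\pi$ is within total variation distance $101\varepsilon'$ of a measure with Poincaré constant at least $\lambda\delta/800$.*

*Proof.* (a) Let $P_s$ be the Langevin semigroup and take $s=1/(2(\lambda+K))$. The Bakry–Émery curvature is at least $-K$. The reverse local Poincaré inequality [BGL14, Theorem 4.7.2] therefore gives
$$
\frac{1-e^{-2Ks}}{K}\,|\nabla P_sf|^2\le P_s(f^2)-(P_sf)^2\le\frac{\mathrm{osc}(f)^2}{4},
$$
where the first factor is $2s$ if $K=0$. That factor is at least $s$, so $\|\nabla P_sf\|_\infty^2\le(\lambda+K)\,\mathrm{osc}(f)^2$.

We also have $\mathcal E(P_rf)\le\mathcal E(f)$ for all $r$, and hence
$$
\mathrm{Var}[f]-\mathrm{Var}[P_sf]=2\int_0^s\mathcal E(P_rf)\,dr\le\mathcal E(f)/\lambda .
$$
Applying (2) to $P_sf$ now gives (1) with parameters $(\lambda/2,\varepsilon')$. Apply Theorem 1.1.

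(b) Let $\eta^2=1/(\lambda N)$. Take independent $x\sim\pi$, $Z\sim\mathcal N(0,I_N)$ and $r$ uniform on $[0,1]$. Let $\pi_1$ be the law of $x+\eta Z$. Let $\pi_2$ be the law of $x+r\eta Z$ after reweighting by $|Z|^2/N$. Put
$$
\tilde\pi=(1-\delta)\pi+\tfrac\delta2(\pi_1+\pi_2).
$$
Let $f$ be a test function for $\tilde\pi$, and let $f_\eta(x)=\mathbb Ef(x+\eta Z)$. Gaussian integration by parts and Jensen's inequality give
$$
\|\nabla f_\eta\|_\infty\le\frac{\mathrm{osc}(f)}{\eta},\qquad\int|\nabla f_\eta|^2d\pi\le\int|\nabla f|^2d\pi_1 .
$$
Integrating $\nabla f$ along the segment from $x$ to $x+\eta Z$ gives
$$
\int(f-f_\eta)^2d\pi\le\frac1\lambda\int|\nabla f|^2d\pi_2 .
$$
Applying (2) to $f_\eta$, we obtain
$$
\mathrm{Var}_\pi[f]\le\frac2\lambda\int|\nabla f|^2d(\pi_1+\pi_2)+2\varepsilon(1+\lambda N)\,\mathrm{osc}(f)^2 .
$$
Moreover, $\mathrm{Var}_{\tilde\pi}[f]\le\mathrm{Var}_\pi[f]+\delta\,\mathrm{osc}(f)^2$. So $\tilde\pi$ satisfies (1) with parameters $(\lambda\delta/4,\varepsilon')$. Apply Theorem 1.1 to $\tilde\pi$, and use $d_{\rm TV}(\pi,\tilde\pi)\le\delta$. ∎

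*Proof of Corollary 1.2.* We use two published facts. With probability $1-e^{-cN^{1/5}}$, the measure $\mu$ satisfies (2) with $\lambda=c$ and $\varepsilon=e^{-cN^{1/5}}$; this is established in the proof of the main theorem of [HMRW24, Section 7]. With probability $1-e^{-cN}$, the Euclidean gradient and Hessian of the Hamiltonian have norms $O(\sqrt N)$ and $O(1)$, uniformly on the sphere of radius $\sqrt N$ [HS22, Proposition 2.3].

The second fact bounds the Riemannian Hessian by a constant depending on $\xi$. Apply Theorem 5.1(a) and decrease $c$. ∎

## 6 From typical to worst-case mixing

We first treat chains that already have a spectral gap.

**Proposition 6.1.** *Suppose a chain has gap at least $\kappa>0$ and $\bar d(t)\le\varepsilon_1$. Let $\delta\in(0,1/2]$ satisfy $2\varepsilon_1\le\delta^2$, and put*
$$
A=1+\sqrt{(4+26\kappa t)/\delta},\qquad s_*=\frac4\kappa\log\frac A\delta .
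$$
*Then there is a set $S$ such that:*

1. *the stationary chain visits $S^c$ during $[0,t]$ with probability at most $\varepsilon_1$;*
2. *from every state of $S$, the restricted chain is within $4\delta$ of $\pi_S$ at time $t+s_*$.*

*Proof.* Let $\theta=\kappa/4$.

**Step 1: exit times.** Let $B$ be a set with $\pi(B)\le1/2$. Every function $\psi$ supported on $B$ satisfies
$$
\mathcal E(\psi)\ge\kappa\,\mathrm{Var}[\psi]\ge2\theta\|\psi\|^2 .
$$
So the Dirichlet eigenvalue of $B$ exceeds $\theta$. Writing $\tau$ for the hitting time of $B^c$, the function $\varphi_B(x)=\mathbb E_xe^{\theta\tau}$ is therefore finite. It equals $1$ outside $B$ and satisfies $\mathcal L\varphi_B=-\theta\varphi_B$ on $B$.

For $\psi=\varphi_B-1$ we get
$$
2\theta\|\psi\|^2\le\mathcal E(\psi)=\theta\langle\psi,\psi+1\rangle\le\theta\big(\|\psi\|^2+\sqrt{\pi(B)}\,\|\psi\|\big).
$$
Hence $\|\psi\|^2\le\pi(B)$ and $\mathcal E(\psi)\le2\theta\pi(B)$.

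Define $R(B)=\{\varphi_B>A\}$. This is a subset of $B$, and it is increasing in $B$. By (3),
$$
\Pr_\pi[X\text{ visits }R(B)\text{ by time }t]\le\frac{(2+13\kappa t)\,\pi(B)}{(A-1)^2}=\frac\delta2\,\pi(B). \tag{4}
$$

**Step 2: closing the bad set.** Let $B_0=\{x:d_{\rm TV}(P_t(x,\cdot),\pi)>\delta\}$, so that $\pi(B_0)\le\varepsilon_1/\delta$. Define
$$
B_{i+1}=B_0\cup\big\{x:\Pr_x[X\text{ visits }R(B_i)\text{ by time }t]>\delta\big\}.
$$
By (4) and Markov's inequality, $\pi(B_{i+1})\le\pi(B_0)+\pi(B_i)/2$. By induction, $\pi(B_i)\le2\varepsilon_1/\delta\le1/2$ for all $i$.

The sets $B_i$ increase, so they stabilize at some set $B$. Let $S=\Omega\setminus R(B)$. Claim 1 follows from (4). In particular, $\pi(S^c)\le\varepsilon_1\le\delta$.

**Step 3: mixing.** First let $y\notin B$. From $y$, the restricted and original chains agree until time $t$ with probability at least $1-\delta$. The original chain is then within $\delta$ of $\pi$, and $\pi$ is within $\delta$ of $\pi_S$. So the restricted chain from $y$ is within $3\delta$ of $\pi_S$ at time $t$, and at all later times.

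Now let $x\in S\cap B$. Every suppressed move from $x$ leads to a state where $\varphi_B>A\ge\varphi_B(x)$. The restricted generator therefore satisfies
$$
\mathcal L^S\varphi_B(x)\le\mathcal L\varphi_B(x)=-\theta\varphi_B(x).
$$
Thus $e^{\theta(s\wedge\tau)}\varphi_B(X_{s\wedge\tau})$ is a supermartingale for the restricted chain. Since $1\le\varphi_B\le A$ on $S$,
$$
\Pr\nolimits^S_x[\tau>s_*]\le Ae^{-\theta s_*}=\delta .
$$
Claim 2 follows from the strong Markov property at $\tau$. ∎

*Proof of Theorem 1.4.* We have $|P_tf(x)-\pi f|\le\mathrm{osc}(f)\,d_{\rm TV}(P_t(x,\cdot),\pi)$, so $\mathrm{Var}[P_tf]\le\varepsilon\,\mathrm{osc}(f)^2$. By Lemma 3.2, the chain satisfies an $(\ell/(4t),\sqrt\varepsilon)$-weak Poincaré inequality.

Theorem 1.1 gives a set $S'$ with $\mathrm{gap}(S')\ge\kappa:=\ell/(800t)$. By Lemma 4.4, the stationary chain visits its complement by time $t$ with probability at most $C\ell\sqrt\varepsilon$. By coupling, the chain restricted to $S'$ has $\bar d(t)\le\varepsilon_1:=C'\ell\sqrt\varepsilon$.

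Apply Proposition 6.1 to this restricted chain with $\delta=1/\ell$. Its hypotheses hold if $\varepsilon_0$ is small enough. Here $A=O(\ell)$, so $s_*=O(t\log\ell/\ell)$. We obtain a set $S\subseteq S'$ with the stated mixing bound.

The original stationary chain visits $S^c$ by time $t$ with probability $O(\ell\sqrt\varepsilon)$, which is at most $\varepsilon^{1/3}$ for small $\varepsilon_0$. This also bounds $\pi(S^c)$. ∎

**Corollary 6.2.** *Suppose a sequence of chains satisfies $\bar d_n((1-\eta)t_n)\to1$ and $\bar d_n((1+\eta)t_n)\to0$ for every $\eta\in(0,1)$. Then there are sets $S_n$ with $\pi_n(S_n)\to1$ whose restricted chains have worst-case total variation cutoff at time $t_n$.*

*Proof.* Choose $\eta_n\to0$ so slowly that $\bar d_n((1+\eta_n)t_n)\to0$. Theorem 1.4, applied at time $(1+\eta_n)t_n$, gives the sets and the upper bound.

Up to that time, the stationary chain stays in $S_n$ with probability $1-o(1)$. So at time $(1-\eta)t_n$ the restricted chain has average distance $1-o(1)$ from equilibrium. Its worst-case distance is at least as large. ∎

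## 7 Decomposition into metastable states

Fix $t>0$. For $A\subseteq S$, let $\mathrm{cost}(A,S)$ be the probability that during $[0,t]$ the stationary chain stays in $S$ and visits both $A$ and $S\setminus A$. Splitting a part $S$ into $A$ and $S\setminus A$ increases $\mathrm{esc}_t(\pi,\cdot)$ by exactly this amount.

### 7.1 A Cheeger inequality for paths

**Lemma 7.1.** *Let $f\ge0$ be a nonzero function on $S$ with $\mathcal E_S(f)\le\Lambda\int_Sf^2d\pi$. Then some nonempty set $A\subseteq\mathrm{supp}\,f$ satisfies*
$$
\mathrm{cost}(A,S)\le15\big(\sqrt{\Lambda t}+\Lambda t\big)\,\pi(A).
$$

*Proof.* Let $A_r=\{f^2>r\}$, so that $\int_0^\infty\pi(A_r)\,dr=\int_Sf^2d\pi$. With $E_S$ and $D$ as in Lemma 3.1,
$$
\begin{aligned}
\int_0^\infty\mathrm{cost}(A_r,S)\,dr&=\mathbb E\Big[\mathbf 1_{E_S}\Big(\max_{s\le t}f(X_s)^2-\min_{s\le t}f(X_s)^2\Big)\Big]\\
&\le\mathbb E\big[\mathbf 1_{E_S}\big(4f(X_0)D+D^2\big)\big].
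\end{aligned}
$$
By Cauchy–Schwarz and Lemma 3.1, this is at most $(4\sqrt{13\Lambda t}+13\Lambda t)\int_Sf^2d\pi$. Some nonempty $A_r$ therefore satisfies the claim. ∎

We also use the spectral profile bound of Goel, Montenegro and Tetali [GMT06]. For a finite chain, let $\Lambda(v)$ be the infimum of $\mathcal E(f)/\mathrm{Var}[f]$ over nonconstant $f\ge0$ whose support has mass at most $v$. Their theorem implies
$$
t_{\rm mix}\le\int_{4\pi_{\min}}^{16}\frac{2\,dv}{v\,\Lambda(v)} . \tag{5}
$$

**Lemma 7.2.** *Assume $L\sqrt{t/T}\le1$. Every nonempty $U\subseteq\Omega$ has a partition whose parts have mixing time at most $T$ and gap at least $1/T$, and which has the following property. With probability at most $CL\sqrt{t/T}\,\pi(U)$, the stationary chain stays in $U$ during $[0,t]$ and visits more than one part.*

*Proof.* Let $T_0=T/20$, and start from the single part $U$. Suppose a current part $S$ carries a nonzero function $f\ge0$ with
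$$
k:=\log\frac{\pi(S)}{\pi(\mathrm{supp}\,f)}\ge\log2,\qquad\mathcal E_S(f)\le\frac{k^2}{T_0}\int_Sf^2d\pi .
$$
Then split off the set $A$ given by Lemma 7.1. Since $k\le L$, we have $k^2t/T_0\le20$, so
$$
\mathrm{cost}(A,S)\le C\sqrt{t/T}\;\pi(A)\log\frac{\pi(S)}{\pi(A)} .
$$
Charge this cost to the points of $A$ in proportion to their mass. Repeat until no such $f$ exists. For each point, the logarithms in its charges sum to at most $L$. This proves the probability bound.

In each final part, the restricted chain has $\Lambda(v)\ge\log^2(1/v)/T_0$ for $v\le1/2$. Its gap is at least $(\log2)^2/T_0\ge1/T$. Indeed, the positive or the negative part of a second eigenfunction is supported on at most half the mass, and its Rayleigh quotient is at most the gap.

Since $\Lambda(v)$ is always at least the gap, (5) gives
$$
t_{\rm mix}\le\frac{2T_0}{\log2}+\frac{2T_0\log32}{(\log2)^2}\le T .\qquad∎
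$$

### 7.2 All initializations at once

Let
$$
\mathcal K=\Big\{\nu:\ \mathcal E\big(\sqrt{d\nu/d\pi}\big)\le L/T\Big\}.
$$
This set of probability measures is compact. It is convex because $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ is convex. Call a partition *fast* if all its parts have mixing time at most $T$ and gap at least $1/T$.

**Lemma 7.3.** *Assume $L\sqrt{t/T}\le1$. For each $\nu\in\mathcal K$ there is a fast partition $\mathcal P$ with $\mathrm{esc}_t(\nu,\mathcal P)\le CL\sqrt{t/T}$.*

*Proof.* Let $g=\sqrt{d\nu/d\pi}$, and choose $r$ uniformly in $[0,1]$. First partition $\Omega$ into $\{g=0\}$ and the layers
$$
U_j=\{j+r\le\log g^2<j+r+1\},\qquad j\in\mathbb Z .
$$
Fix a path with $g(X_0)>0$, and let $D=\sup_{s\le t}|g(X_s)-g(X_0)|$. If $D\le g(X_0)/2$, then $\log g^2$ stays within $4D/g(X_0)$ of its initial value. The path then changes layer with probability at most $8D/g(X_0)$ over the choice of $r$. If $D>g(X_0)/2$, this bound is trivial.

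The path law from $\nu$ has density $g(X_0)^2$ with respect to the stationary path law. So for some $r$, the chain started from $\nu$ changes layer with probability at most
$$
8\,\mathbb E_\pi[g(X_0)D]\le8\sqrt{13\,t\,\mathcal E(g)}\le CL\sqrt{t/T}.
$$
Split $\{g=0\}$ into singletons, and refine each layer by Lemma 7.2. On $U_j$ we have $g^2\le e\,\nu(U_j)/\pi(U_j)$. Refining $U_j$ therefore adds at most $CL\sqrt{t/T}\,\nu(U_j)$ to the escape probability. Sum over $j$. ∎

*Proof of Theorem 1.5.* If $L\sqrt{t/T}>1$, take the partition into singletons.

Otherwise, note that there are finitely many fast partitions, and that $\mathrm{esc}_t(\nu,\mathcal P)$ is linear in $\nu$. By Lemma 7.3 and the minimax theorem, there is a random fast partition with
$$
\mathbb E_{\mathcal P}\,\mathrm{esc}_t(\nu,\mathcal P)\le CL\sqrt{t/T}\qquad\text{for all }\nu\in\mathcal K .
$$

Now fix any initialization, and let $h_s$ be the density at time $s$ with respect to $\pi$. The initial relative entropy is at most $L$. It decreases at rate $-\langle\mathcal Lh_s,\log h_s\rangle\ge4\,\mathcal E(\sqrt{h_s})$. By convexity, the time-averaged law $\nu=g^2\pi$ satisfies
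$$
\mathcal E(g)\le\frac1{T'}\int_0^{T'}\mathcal E\big(\sqrt{h_s}\big)\,ds\le\frac L{4T'} .
$$
Thus $\nu\in\mathcal K$, which proves the escape bound.

Finally, let $\bar g$ equal $\pi_Sg$ on each part $S$. The gap bound gives
$$
\|g-\bar g\|^2\le T\sum_S\mathcal E_S(g)\le\frac{LT}{4T'} .
$$
The mixture $\sum_S\nu(S)\pi_S$ has density $\mathbb E[g^2\mid\mathcal P]$, the average of $g^2$ over each part. Conditional expectation contracts $L^1$ and fixes $\bar g^2$. Hence
$$
\tfrac12\,\mathbb E\big|g^2-\mathbb E[g^2\mid\mathcal P]\big|\le\mathbb E|g^2-\bar g^2|\le2\|g-\bar g\|\le\sqrt{LT/T'} .\qquad∎
$$

## 8 Vignette: a converse for data-based initializations

**Theorem 8.1.** *Consider a finite reversible chain, and let $\hat\nu$ be the empirical measure of $m$ independent samples from $\pi$. Suppose that*
$$
\mathbb E\,d_{\rm TV}(\hat\nu P_t,\pi)\le\varepsilon
$$
*for some $t>0$ and $\varepsilon\in(0,1/3)$. Then there are at most $m/\varepsilon$ disjoint sets, of total mass at least $1-3\varepsilon$, each with gap at least*
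$$
\kappa=\frac{c\,\varepsilon^2}{t\log^2(2m/\varepsilon)} .
$$

*Proof.* Let $p=\varepsilon/m$, and start from the trivial partition. While some part has mass at least $p$ and gap below $\kappa$, split it using Lemma 7.1. As the function $f$, take the positive or negative part of a second eigenfunction, whichever is supported on at most half the mass.

Charge the cost of each split to the set that is split off. Each point is charged at most $\log_2(2/p)$ times. For small enough $c$, the final partition satisfies
$$
\mathrm{esc}_t(\pi,\mathcal P)\le30\sqrt{\kappa t}\,\log_2(2/p)\le\varepsilon .
$$
At most $m/\varepsilon$ parts have mass at least $p$, and each of them has gap at least $\kappa$. It remains to bound the mass of the union $V$ of the other parts.

Let $V'$ be the union of the parts in $V$ that contain no sample. Since $(1-p)^m\ge1-\varepsilon$, we have $\mathbb E\,\pi(V')\ge\pi(V)-\varepsilon$.

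The chain started from $\hat\nu$ can reach $V'$ only by leaving its initial part. As $\mathbb E\hat\nu=\pi$, this gives $\mathbb E\,\hat\nu P_t(V')\le\mathrm{esc}_t(\pi,\mathcal P)\le\varepsilon$. Therefore
$$
\pi(V)-2\varepsilon\le\mathbb E\big[\pi(V')-\hat\nu P_t(V')\big]\le\varepsilon .\qquad∎
$$
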